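# The Price of Reweighting a Private Johnson-Lindenstrauss Sketch

Claude

*Autonomous unpublished manuscript*

**Abstract**

A data collector publishes a noisy random projection of every user's bit vector, so that third parties can estimate distances between users. Different third parties, however, weigh the attributes differently. We ask which families of weightings a single private sketch can serve, and at what price in mean squared error. Although the mechanism is entirely classical, the answer is governed by quantum communication complexity. Let $Q$ be the number of bits that the holder of an attribute must send, using shared entanglement, for the holder of a weighting to learn the attribute's weight. For every family of 0/1 weightings, given enough attributes and large enough distances, the best price lies between $\Omega(\sqrt Q)$ and $O(Q)$. The lower bound covers all additive sketches, with any noise and any decoder. For matrices with independent signs, such as the standard Johnson-Lindenstrauss matrices, classical communication takes the place of $Q$, and for real weights the price can be exponentially higher. We determine the price up to constants for time windows, for topic subspaces, and for $m$ unrelated subsets. In the last case even nonlinear sketches gain at most a logarithmic factor over splitting the privacy budget.

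## 1 Introduction

What makes two users similar depends on who is asking. One analyst cares about last month's activity, another about a group of topics, and a third about a score that is learned only after the data has been released.

Kenthapadi, Korolova, Mironov and Mishra [10] showed how to support one notion of similarity privately. A user $x\in\{0,1\}^d$ is published as $xP+\Delta$, where $P$ is a public random matrix and $\Delta$ is Gaussian noise of variance $\sigma^2$. With the best projected dimension, a squared distance $D$ is recovered with variance $16\sigma^2D$, whatever the value of $d$. They list as a limitation that all attributes count equally, and note that releasing a projection for each weighting would use up further privacy budget [10, §5.2.1]. For $m$ weightings, that remedy multiplies the variance by $m$.

Our question is when this cost can be avoided. Call the *price* of a family of weightings the factor by which the mean squared error must exceed $\sigma^2D$ if one sketch is to serve all of them. What property of the family determines its price?

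**Contributions:** Consider a game in which Alice holds an attribute, Bob holds a weighting, and one message from Alice must tell Bob whether the weight is high or low. Let $R$ be the cost of this game with shared randomness, and $Q$ its cost with shared entanglement. We turn protocols for the game into projection matrices, and sketches back into protocols. In the parameter ranges stated in the theorems, this gives the following prices.

| Family | Best additive sketch | Other classes of sketches |
|---|---|---|
| Any 0/1 family | $\Omega(\sqrt Q)$ and $O(Q)$ | independent signs: $\Omega(R^{1/3})$ and $O(R)$ |
| All windows in $r$ time periods | $\Theta(\log r)$ | |
| Subspaces of an $n$-dimensional topic space (worst case) | $\Theta(\log n)$ | independent signs: $\Omega(n^{1/6})$ |
| $m$ unrelated subsets | $\Theta(m)$ | arbitrary sketches: $\Omega(m/\log D)$ |

Quantum information enters because the covariance matrix of a row of $P$ is positive semidefinite with trace at most one, so it behaves as a quantum message. Independent signs erase its off-diagonal entries. This is harmless for unweighted distances, but the third line of the table shows that it can be exponentially costly for weighted ones.

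## 2 Preliminaries

We fix the model, the privacy and utility measures, and the communication game. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. For a matrix, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. We often use that, for symmetric $B$,
$$0\preceq X\preceq Y\quad\Longrightarrow\quad \operatorname{tr}[(BX)^2]\le \operatorname{tr}(BXBY)\le\operatorname{tr}[(BY)^2].\tag{1}$$

### 2.1 Users and weightings

A user is a vector in $\{0,1\}^d$. Each attribute $i$ has a public *category* $c(i)\in[r]$; taking $r=d$ is allowed. A *weighting* is a vector $w\in[0,1]^r$, and
$$\operatorname{dist}_w(x,y)=\sum_i w_{c(i)}(x_i-y_i)^2 .$$
A finite family $\mathcal W$ of weightings is known at publication time. The member to be used is chosen afterwards.

### 2.2 Privacy definition

A *sketch* consists of a public random seed, independent of the data, and a randomized map $M$ that depends on the seed and is applied independently to each user. Throughout, $\sigma\ge1$.

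A *noisy projection* is a sketch $M(x)=xP+\Delta$, where the seed $P$ has rows of $\ell_2$ norm at most 1 and $\Delta$ has independent $N(0,\sigma^2)$ entries. By [10, Theorem 1], it is $(\epsilon,\delta)$-differentially private with respect to one attribute when $\delta<1/2$ and $\sigma\ge\sqrt{2(\ln(1/(2\delta))+\epsilon)}/\epsilon$. All our constructions have this form. Our lower bounds need less.

**Definition 1.** *A sketch is $\sigma$-private if $\chi^2(M(x')\,\|\,M(x))\le2/\sigma^2$ for every seed and all $x,x'$ differing in one attribute. It is additive if, given the seed, $M(x)=\xi+\sum_ix_ip_i$ in an abelian group, where the law of the noise $\xi$ does not depend on $x$.*

Noisy projections are $\sigma$-private, since their divergence is at most $e^{1/\sigma^2}-1$. So is any sketch that is $(1/\sigma,0)$-differentially private for every seed, since its divergence is at most $2\cosh(1/\sigma)-2$. Additive sketches include projections with Laplace or correlated noise, noisy parities, and randomized response.

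### 2.3 Utility measure

A decoder receives the seed, two sketches, and $w$. Fix a distance scale $D$. Let $V$ be the decoder's largest mean squared error for $\operatorname{dist}_w(x,y)$, over $w\in\mathcal W$ and pairs with $\|x-y\|_2^2\le D$. Put
$$\Gamma=\max\{1,\;V/(\sigma^2D)\},\qquad k=D/\sigma^2 .$$
We call $\Gamma$ the *price* of the sketch. Always answering zero gives $V\le k\sigma^2D$, so lower bounds on $\Gamma$ are necessarily capped at about $k$.

### 2.4 One-way communication

Alice holds $c\in[r]$ and Bob holds $w\in\mathcal W$. They are promised that $c$ is *heavy* ($w_c\ge2/3$) or *light* ($w_c\le1/3$). Alice sends one classical message, and Bob must decide which case holds with error at most $1/3$.

Let $R\ge1$ be the least sufficient number of bits when they have public coins. Let $Q\ge1$ be the least sufficient number when they also share a maximally entangled state of any finite dimension. By teleportation, allowing Alice to send qubits changes $Q$ by at most a factor of two.

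We also use the Littlestone dimension $L$ of the game. It is the largest depth of a complete binary tree, with weightings at internal nodes and categories at leaves, in which each node's weighting makes its left leaves heavy and its right leaves light.

## 3 Construction and Usage of Reweightable Projections

We present the two algorithms first and their guarantees afterwards.

### 3.1 Algorithms for publishing sketches and recovering weighted distances

**Definition 2.** *For integers $n\ge2$ and $0\le q\le\lceil\log_2n\rceil$, an $(n,q)$-encoding assigns to each category a real symmetric $n\times n$ matrix $\rho_c$ with $\operatorname{tr}\rho_c\le1$ and $0\preceq\rho_c\preceq(2^q/n)I$. A symmetric matrix $A$ represents the real weights $w_c=\operatorname{tr}(A\rho_c)$. Its second moment is*
$$v(A)=\operatorname{tr}(A^2)/n+\max_c\operatorname{tr}(A^2\rho_c).$$

For two users let $S=\sum_{i:x_i\ne y_i}\rho_{c(i)}$, so that $\operatorname{dist}_w(x,y)=\operatorname{tr}(AS)$. In [10] the best projected dimension is proportional to the squared distance. Here each eigenvalue of $S$ calls for its own dimension, and the eigenvectors depend on the pair of users. We therefore publish $q+1$ resolutions. A pilot estimate of $S$ tells the decoder which resolution to use for each entry of $A$.

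Set $\kappa=D/n$, $\gamma=2(q+2)\sigma^2$ and $h_j=\lceil2^j\kappa/\gamma\rceil$ for $0\le j\le q$. The pilot level is denoted by $*$, and $h_*=h_0$.

---
**Algorithm 1** ENCODEDPROJECTION

**Input:** User vectors; an $(n,q)$-encoding; $D$ and $\sigma$.
**Output:** A public matrix $P$ and a sketch of each user.

1. For each level $j\in\{*,0,\dots,q\}$, give $P$ a group of $h_j$ blocks of $n$ columns each, initially zero.
2. Independently for each attribute $i$ and level $j$, draw a unit eigenvector of $\rho_{c(i)}$ with probability equal to its eigenvalue, or the zero vector with the remaining probability. Multiply it by a random sign to get $u$. Write $u/\sqrt{q+2}$ into row $i$ of a uniformly random block of level $j$.
3. Publish $P$ and, for each user, $\hat x=xP+\Delta$ with fresh noise.

---
**Algorithm 2** RECOVERWEIGHTEDDISTANCE

**Input:** Sketches $\hat x,\hat y$; a symmetric matrix $A$.
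**Output:** An estimate of $\operatorname{tr}(AS)$.

1. Let $Y_{j,b}$ be the blocks of $\sqrt{q+2}\,(\hat x-\hat y)$, as column vectors. Set $\hat S_j=\sum_b(Y_{j,b}Y_{j,b}^T-\gamma I)$.
2. Obtain $\tilde S$ by clipping the eigenvalues of $\hat S_*$ to $[0,2^q\kappa]$. Call the clipped values $\lambda_1,\dots,\lambda_n$.
3. Write $A$ in the eigenbasis of $\tilde S$. Assign entry $(a,b)$ to the least $j\ge0$ with $\max(\lambda_a,\lambda_b)\le2^j\kappa$. This splits $A$ as $A_0+\dots+A_q$.
4. Output $\sum_{j=0}^q\operatorname{tr}(A_j\hat S_j)$.

---

### 3.2 Formal privacy and utility guarantees

Every row of $P$ has norm at most 1. Algorithm 1 is thus a noisy projection, with the privacy guarantee of §2.2.

#### 3.2.1 Utility for a given encoding

**Theorem 1.** *Let $D\ge n^5\sigma^2$. For every symmetric $A$ and every pair with $\|x-y\|_2^2\le D$, Algorithm 2 is unbiased and has variance $O\big((q+1)\,v(A)\,\sigma^2D\big)$.*

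The bound does not depend on the number of attributes, categories or weightings. We first analyze a single level. The hypothesis implies $\gamma\le6n\sigma^2\le\kappa$.

**Lemma 1.** *Each $\hat S_j$ has mean $S$. For symmetric $B$, reading $2^*$ as 1,*
$$\operatorname{Var}\operatorname{tr}(B\hat S_j)\le\frac{12\gamma}{2^j\kappa}\operatorname{tr}\big[(B(S+2^j\kappa I))^2\big].$$

*Proof.* Write $h=h_j$. Each block is a sum of independent symmetric vectors $u_i$, one for each differing attribute sent to that block, plus noise $N(0,\gamma I)$. Here $\mathrm E\,u_iu_i^T=\rho_{c(i)}$, which gives the mean.

Expand $\operatorname{tr}(B\hat S_j)$ into four groups: the terms $u_i^TBu_i$, the collisions of distinct attributes, the attribute-noise terms, and the noise-noise terms. By symmetry and independence the groups are uncorrelated. Their variances are at most
$$\operatorname{tr}(B^2S),\qquad\tfrac2h\operatorname{tr}[(BS)^2],\qquad4\gamma\operatorname{tr}(B^2S),\qquad2h\gamma^2\operatorname{tr}(B^2).$$
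The sum is at most $\frac3h\operatorname{tr}[(B(S+h\gamma I))^2]$. Now use $2^j\kappa\le h\gamma\le2^{j+1}\kappa$ and (1). □

*Proof of Theorem 1.* Sum Lemma 1 over the standard orthonormal basis of symmetric matrices, taken in an eigenbasis of $S$. This gives
$$\mathrm E\|\hat S_*-S\|_F^2\le(12\gamma/\kappa)(\operatorname{tr}S+n\kappa)^2\le48\gamma nD.$$
Clipping is the Frobenius projection onto the convex set $\{0\preceq X\preceq2^q\kappa I\}$, which contains $S$. Hence $e=\|\tilde S-S\|/\kappa$ satisfies $e\le2^q\le2n$ and $\mathrm Ee^2\le48\gamma n^3/D$. It follows that $\mathrm Ee^3=O(1)$.

Condition on the pilot level. The other levels are independent, so the output has mean $\operatorname{tr}(AS)$. We have $S+2^j\kappa I\preceq(1+e)(\tilde S+2^j\kappa I)$. An entry assigned to level $j$ satisfies $\lambda_a,\lambda_b\le2^j\kappa\le2(\lambda_a+\lambda_b+\kappa)$. By Lemma 1 and (1), the conditional variance is at most
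$$96\gamma(1+e)^2\sum_{a,b}A_{ab}^2(\lambda_a+\lambda_b+\kappa)\le192\gamma(1+e)^3\operatorname{tr}\big(A^2(S+\kappa I)\big)\le192\gamma(1+e)^3D\,v(A).$$
Averaging over the pilot finishes the proof. □

#### 3.2.2 From protocols to projections

Call a noisy projection *sign-symmetric* if negating any one entry of $P$ leaves the law of $P$ unchanged. With fully independent randomness, the four matrices listed in [10, §3.1.3] are sign-symmetric. Rescaling rows by weights and concatenating independent matrices preserve this property.

**Theorem 2.** *For every $\mathcal W\subseteq\{0,1\}^r$ there is a $k_0$ such that, whenever $D\ge k_0\sigma^2$, some noisy projection has price $O(Q)$ and some sign-symmetric one has price $O(R)$. Both have unbiased decoders.*

*Proof.* There are finitely many inputs, so the public coins can be replaced by finitely many uniform bits while keeping the error below $0.4$. These bits can be drawn from the entangled state.

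Consider a $q$-bit protocol with local dimension $N$, in which Alice measures $\{E_{c,b}\}_b$ and sends the outcome $b$. Bob's state is $\rho_c=\bigoplus_bE_{c,b}^T/N$. It has dimension $n=2^qN$ and satisfies $\rho_c\preceq(2^q/n)I$. He accepts with probability $\operatorname{tr}(A\rho_c)$ for some $0\preceq A\preceq I$. Replacing complex matrices by their real forms of twice the size, and halving $\rho_c$, gives an encoding.

It remains to remove the bias caused by the protocol's errors. Let $w^{(j)}$ be the acceptance probabilities of a protocol with error $2^{-j}$ and $O(jQ)$ bits, obtained by majority vote. With $j_0=\lceil\log_2r\rceil+1$, write
$$w=w^{(1)}+\sum_{j=1}^{j_0-1}\big(w^{(j+1)}-w^{(j)}\big)+\big(w-w^{(j_0)}\big),$$
and number the terms $0,\dots,j_0$. We claim that term $j$ is represented, in an encoding independent of $w$, with $q=O((j+1)Q)$ and $v=O(2^{-j})$.

This is clear for term 0. For term $j_0$, take $\rho_c=e_ce_c^T$ and a diagonal $A$. For a middle term, take the tensor product of the two encodings and $A=A'\otimes I-I\otimes A''$. Since $w_c\in\{0,1\}$, the expectation of $(A'-w_cI)^2$ is at most the error probability, and likewise for $A''$. Thus $\operatorname{tr}(A^2\rho_c)\le4\cdot2^{-j}$. Padding all matrices with zeros to $2^j$ times their size makes $\operatorname{tr}(A^2)/n\le2^{-j}$ and adds $j$ to $q$.

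Concatenate independent matrices from Algorithm 1, scaling the $j$th by $((j+1)(j+2))^{-1/2}$. Rows still have norm at most 1. For large $k_0$, Theorem 1 applies to part $j$ with noise variance $(j+1)(j+2)\sigma^2$. The sum of the estimates is unbiased, with variance
$$\sum_jO\big((j+1)^32^{-j}Q\sigma^2D\big)=O(Q\sigma^2D).$$

For a classical protocol all the encodings are diagonal. Each vector $u$ is then zero or a basis vector with its own random sign, so $P$ is sign-symmetric. □

## 4 Limits of Alternative Approaches

We now bound what can be gained from other noise distributions and decoders, from the usual random matrices, and from nonlinear sketches.

**Throughout this section every category has $g\ge D^3$ attributes.** Surplus attributes can be fixed to zero. In the proofs we assume $\Gamma\le c_0k$ for a small absolute constant $c_0$, since otherwise the claims are immediate. We also take the decoder $\phi$ to be deterministic and clipped to $[0,D]$, which does not increase its error.

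### 4.1 Additive sketches

**Theorem 3.** *For every family $\mathcal W\subseteq[0,1]^r$, every $\sigma$-private additive sketch has price*
$$\Gamma=\Omega\big(\min\{k,\;L+\sqrt Q\}\big).$$

We first reduce a sketch to one matrix per category. We then truncate these matrices, and finally show how to send a truncated matrix cheaply.

Call distributions $\alpha,\beta$ on $[r]$ *separated* if some $w\in\mathcal W$ makes the support of $\alpha$ heavy and that of $\beta$ light. Given positive semidefinite matrices $K_c$, write $K_\mu=\sum_c\mu_cK_c$ and
$$\mu=\frac{\alpha+\beta}2,\qquad\nu=\frac{\alpha-\beta}2,\qquad\Sigma=I+K_\mu,\qquad B(\alpha,\beta)=\Sigma^{-1/2}K_\nu\Sigma^{-1/2}.$$
Note that $\|B(\alpha,\beta)\|<1$.

**Lemma 2.** *A $\sigma$-private additive sketch of price $\Gamma\le c_0k$ yields matrices $K_c\succeq0$, depending only on the seed, with $\operatorname{tr}K_c\le k$ and*
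$$\mathrm E\|B(\alpha,\beta)\|_F^2\ge\eta k\quad\text{for all separated }\alpha,\beta,\tag{2}$$
*where $\eta=\Omega(1/\Gamma)$ and $\eta\le1$.*

*Proof.* Given the seed, let $1+\ell_i^0$ be the density of the law of $\xi+p_i$ relative to that of $\xi$. Put $J_{ij}=\mathrm E[\ell^0_i(\xi)\ell^0_j(\xi)]$. Privacy gives $J_{ii}\le2/\sigma^2$. Take any vectors $v_i$ with Gram matrix $J$, and set
$$K_c=\frac D{4g}\sum_{i:c(i)=c}v_iv_i^T .\tag{3}$$
Then $\operatorname{tr}K_c\le k$.

**A family of inputs.** Fix $\alpha,\beta$ separated by $w$. Let $\theta_i=D\mu_{c(i)}/(4g)$ and $\dot\theta_i=D\nu_{c(i)}/(4g)$, and ignore attributes with $\theta_i=0$. For $|t|\le1/2$, draw independent Poisson variables $N_i^+,N_i^-$ with mean $\theta_i+t\dot\theta_i$, and $N_i^0$ with mean $\theta_i-t\dot\theta_i$. Apply the sketch, extended additively to integer vectors, to
$$x=N^0+N^+,\qquad y=N^0+N^-.$$

Some coordinate of $N^0+N^++N^-$ exceeds 1 with probability at most $7\sum_i\theta_i^2\le1/D$. The sum of the coordinates of $N^++N^-$ is Poisson with mean $D/2$, so it exceeds $D$ with probability at most $2/D$. Outside these events the pair is admissible, and $\operatorname{dist}_w(x,y)=\sum_iw_{c(i)}(N_i^++N_i^-)$.

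This last sum has mean $\psi(t)=\frac D2\langle w,\mu+t\nu\rangle$ and variance at most $D/2$. Therefore
$$\mathrm E_t(\phi-\psi(t))^2\le2V+D+3D\le6\Gamma\sigma^2D,\qquad\psi(\tfrac12)-\psi(-\tfrac12)\ge D/12 .$$

**The score.** The two sketches are $U+U_0$ and $U'+U_0$. Here $U_0=\sum_iN_i^0p_i$, $U=\xi+\sum_iN_i^+p_i$, and $U'$ is an independent copy of $U$. Let $1+\ell_i$ be the density of $U+p_i$ relative to $U$. Differentiating in a Poisson mean amounts to inserting one more point, so
$$\frac{d}{dt}\mathrm E_t\phi=\sum_i\dot\theta_i\,\mathrm E_t\Big[\phi\cdot\Big(\ell_i(U)+\ell_i(U')-\big((1+\ell_i(U))(1+\ell_i(U'))-1\big)\Big)\Big]=\mathrm E_t[\phi\zeta_t],$$
where $\zeta_t=-\sum_i\dot\theta_i\ell_i(U)\ell_i(U')$ has mean zero. Lemma 5 (see Appendix) gives $\int\mathrm E\zeta_t^2\,dt=\Omega(k/\Gamma)$.

**Bounding the score.** Fix the seed. A shift by $p_i$ can be attributed either to the noise or to $N_i^+$. Hence
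$$\ell_i(U)=\mathrm E[\ell^0_i(\xi)\mid U]=\mathrm E\big[N_i^+/(\theta_i+t\dot\theta_i)-1\mid U\big].$$
Let $G_{ij}=\sqrt{\theta_i\theta_j}\,\mathrm E[\ell_i(U)\ell_j(U)]$, and let $X$ have columns $\sqrt{\theta_i}v_i$. By Jensen's inequality, the two formulas give $G\preceq X^TX$ and $G\preceq2I$.

Split any vector as $z=z_1+z_2$ along the eigenspaces of $X^TX$ with eigenvalues at most 1 and above 1. Then $z^TGz\le2z_1^TX^TXz_1+4\|z_2\|_2^2$. Consequently,
$$G\preceq8X^TX(I+X^TX)^{-1}=8X^T\Sigma^{-1}X.$$
With $\Lambda=\operatorname{diag}(\dot\theta_i/\theta_i)$ we have $X\Lambda X^T=K_\nu$. By (1),
$$\mathrm E[\zeta_t^2\mid\text{seed}]=\operatorname{tr}[(\Lambda G)^2]\le64\|B(\alpha,\beta)\|_F^2 .$$
This proves (2). □

Large eigenvalues of $K_c$ are expensive to communicate. The next lemma discards them. Its idea is that the sketch must also work when users differ in only $s$ sampled categories on each side. Eigenvalues far above $s$ then contribute little, while the part far below $s$ averages out. Since the trace is bounded, few scales $s$ can have much spectral mass near them.

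**Lemma 3.** *Let $0\preceq K_c\preceq H_c$ be matrices depending on a seed, with $\operatorname{tr}H_c\le k$, and suppose that (2) holds. Let $T=\lceil16/\eta\rceil$ and let $s$ be uniform in $\{2,4,\dots,2^T\}$. Put*
$$\Pi_c=\mathbf 1[H_c\le s],\qquad K_c'=\Pi_cK_c\Pi_c,\qquad\tau(\cdot)=\mathrm E\operatorname{tr}(\cdot)/k.$$
*For each $w\in\mathcal W$ there is a symmetric matrix $A$, depending on the seed and $s$, with $\|A\|\le1$, such that $a_c=\tau(AK_c')$ and $b_c=\tau(A^2(I+K_c'))$ satisfy*
$$a_c-a_{c'}\ge b_c+b_{c'}+\eta/64\qquad\text{for all heavy }c\text{ and light }c'.\tag{4}$$

*Proof.* Over powers of two, $\sum_{s\ge\lambda}\lambda^2/s\le2\lambda$ and $\sum_{s<\lambda}s\le2\lambda$. Apply this to the eigenvalues of $H_c$. Since $0\preceq K_c'\preceq\Pi_cH_c$, we get
$$\tau\big((K_c')^2/s\big)\le2/T,\qquad\tau\big(s(I-\Pi_c)\big)\le2/T.\tag{5}$$

Fix $\alpha$ on the heavy categories and $\beta$ on the light ones. Draw $s$ samples from each, independently of the seed, and let $\tau$ average over the samples too. The empirical distributions $\hat\alpha,\hat\beta$ are separated. Denote their associated objects by $\hat\mu,\hat\nu,\hat\Sigma,\hat B$. By (2), $\tau(\hat B^2)\ge\eta$.

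Let $\mathcal U$ be the span of the ranges of $I-\Pi_c$ over the $2s$ sampled categories. By (5), $\mathrm E\dim\mathcal U\le4k/T$. Let $\Pi$ project onto the orthogonal complement of $\hat\Sigma^{-1/2}\mathcal U$, and set
$$C=\Pi\hat B\Pi,\qquad\hat A=\hat\Sigma^{-1/2}C\hat\Sigma^{-1/2},\qquad b=\tau(C^2).$$
As $\|\hat B\|\le1$, we have $\|C\|_F^2\ge\|\hat B\|_F^2-2\dim\mathcal U$. Thus $b\ge\eta-8/T\ge\eta/2$.

The matrix $\hat A$ vanishes on $\mathcal U$, so $\hat A\Pi_c=\hat A$ for every sampled $c$. It follows that
$$\tau(\hat AK'_{\hat\nu})=\tau(\hat AK_{\hat\nu})=b,\qquad\tau\big(\hat A^2(I+K'_{\hat\mu})\big)=\tau(\hat A^2\hat\Sigma)\le b.$$
By independence of the samples and (5), both $\tau((K'_{\hat\nu}-K'_\nu)^2)$ and $\tau((K'_{\hat\mu}-K'_\mu)^2)$ are at most $1/T\le b/8$. Also $\|\hat A\|\le1$, so $\tau(\hat A^4)\le\tau(\hat A^2)\le b$. Cauchy-Schwarz now gives
$$\tau(\hat AK'_\nu)\ge b/2,\qquad\tau\big(\hat A^2(I+K'_\mu)\big)\le2b.$$

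Define $\Phi(A;\alpha,\beta)=\tau(AK'_\nu)-\tau(A^2(I+K'_\mu))$. We have shown that $\Phi(\hat A/8;\alpha,\beta)\ge b/32\ge\eta/64$. Since $\Phi$ is concave in $A$, this remains true after averaging $\hat A$ over the samples.

Finally, $\Phi$ is $L^2$-continuous in $A$ and affine in $(\alpha,\beta)$, which ranges over a compact convex set. The minimax theorem [17] gives $\sup_A\min_{\alpha,\beta}\Phi\ge\eta/64$. Choose an $A$ with minimum at least $\eta/128$, and take $\alpha,\beta$ to be point masses. □

**Lemma 4.** *Let $s\ge2$ be an integer. Alice holds a real matrix $0\preceq K\preceq sI$ with $\operatorname{tr}K\le k$, and Bob holds a real symmetric matrix $A$. With shared entanglement and $O(\log s)$ expected bits from Alice, Bob can produce a random variable with mean $\operatorname{tr}(AK)/k$ and second moment at most $4\operatorname{tr}(A^2(I+K))/k$. For diagonal matrices, public coins suffice.*

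*Proof.* Pad with zeros so that the dimension $n$ is at least $k$. The parties share $N=\lceil sn/k\rceil\le2sn/k$ maximally entangled pairs of local dimension $n$. On pair $j$, Alice makes a two-outcome measurement with success operator $nK/(Nk)\preceq I$. Let $X_j$ indicate success. Bob measures $A$ and obtains $Y_j$. The pairs $(X_j,Y_j)$ are independent, and for every function $f$,
$$\mathrm E[X_jf(Y_j)]=\operatorname{tr}(Kf(A))/(Nk),\qquad\mathrm EY_j^2=\operatorname{tr}(A^2)/n.$$
In particular, the expected number of successes is at most 1.

Public coins give each $j$ a uniform label $h(j)\in[s]$ and a sign $\varepsilon_j$. Alice sends the label and sign of each success. Bob outputs
$$\sum_{j,j':\,h(j)=h(j')}\varepsilon_j\varepsilon_{j'}X_jY_{j'}.$$
The terms with $j=j'$ sum to a variable with mean $\operatorname{tr}(AK)/k$. Its second moment is at most $\operatorname{tr}(A^2K)/k+(\operatorname{tr}(AK)/k)^2\le2\operatorname{tr}(A^2K)/k$. The remaining sum is centered and uncorrelated with the first. Its second moment is at most
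$$\frac2s\sum_{j\ne j'}\mathrm EX_j\,\mathrm EY_{j'}^2\le4\operatorname{tr}(A^2)/k.$$
For diagonal matrices, a shared uniform index replaces each entangled pair. □

*Proof of Theorem 3.* Take the matrices of Lemma 2.

**The bound in terms of $Q$.** Bob needs no message if his weighting has no heavy or no light category. Otherwise, apply Lemma 3 with $H_c=K_c$. By (4), there is a threshold, depending only on $w$, that separates the heavy values $a_c$ from the light ones. Its distance from each such $a_c$ is at least $b_c+\eta/128\ge\sqrt{\eta b_c/32}$.

Draw the seed and $s$ publicly, and run Lemma 4 on $K'_c$ and $A$. This estimates $a_c$ without bias, with variance at most $4b_c$, using $O(T)$ expected bits. By Chebyshev's inequality, the average of $O(1/\eta)$ repetitions is on the correct side of the threshold with probability $9/10$. Abort if the message exceeds ten times the bound on its expected length. We obtain $Q=O(T/\eta)=O(\Gamma^2)$.

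**The bound in terms of $L$.** At a node of the tree, let $\alpha$ and $\beta$ be uniform on its left and right leaves. They are separated, and
$$\ln\det(I+K_\mu)-\tfrac12\ln\det(I+K_\alpha)-\tfrac12\ln\det(I+K_\beta)=-\tfrac12\ln\det(I-B^2)\ge\tfrac12\|B\|_F^2 .$$
Sum over the nodes, with weight $2^{-j}$ at depth $j$. The left side telescopes to at most the log-determinant at the root, which is at most $\max_c\operatorname{tr}K_c\le k$. Taking expectations gives $L\eta k/2\le k$, so $L=O(\Gamma)$. □

### 4.2 Matrices with independent signs

**Theorem 4.** *For every family $\mathcal W\subseteq[0,1]^r$, every sign-symmetric noisy projection has price $\Gamma=\Omega(\min\{k,R^{1/3}\})$.*

The decoder knows the realized signs and may use moments of any order. The proof must therefore look beyond the covariance of the rows.

*Proof.* Let $z_i$ be row $i$ of $P$ divided by $\sigma$. For Gaussian noise, the matrix in Lemma 2 is $J_{ij}=e^{\langle z_i,z_j\rangle}-1$. It is the Gram matrix of the vectors
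$$v_i=\Big(\prod_a z_{ia}^{n_a}/\sqrt{n_a!}\Big)_{(n_a)\ne0},$$
indexed by nonzero multi-indices. Keep only the multi-indices up to a large fixed degree. The quantity $\|B\|_F^2=\operatorname{tr}[(\Lambda X^TX(I+X^TX)^{-1})^2]$ is uniformly continuous in $J$, uniformly in $\alpha,\beta$. So the matrices (3) built from the shortened vectors satisfy (2) with $\eta/2$.

**Averaging the signs.** Let $\bar K_c$ be the conditional expectation of $K_c$ given the absolute values of the entries of $P$. Define $\bar\Sigma$ and $\bar B$ from these matrices. The rows are conditionally independent, so $\mathrm E\|K_c-\bar K_c\|_F^2\le k^2/g$. By convexity, the same bound holds for $K_\mu$ and $K_\nu$.

With $e=\|K_\mu-\bar K_\mu\|_F$ we have $\Sigma^{-1}\preceq(1+e)\bar\Sigma^{-1}$. By (1),
$$\|B\|_F\le(1+e)\|\bar B\|_F+\|K_\nu-\bar K_\nu\|_F .$$
The matrix $\bar B$ has operator norm at most 1 and trace norm at most $k$, so $\|\bar B\|_F\le\sqrt k$. Since $g\ge k^3$,
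$$(\mathrm E\|B\|_F^2)^{1/2}\le(\mathrm E\|\bar B\|_F^2)^{1/2}+2.$$
For small $c_0$, the number $\eta k$ is large. Thus the $\bar K_c$ satisfy (2) with a new $\eta=\Omega(1/\Gamma)$.

**The entries of $\bar K_c$.** Every monomial has a nonnegative average over independent signs, so $\bar K_c$ is entrywise nonnegative. Let $F(u)=\sum_{j\ge0}u^j/\sqrt{j!}$. For $|u|\le1$ and a random sign, $\mathrm EF(\pm u)\ge1$ and $\mathrm EF(\pm u)^2\le1+O(u^2)$. The entries of the sign average of $v_iv_i^T$ therefore sum to at most
$$\mathrm E\Big(\prod_aF(z_{ia})-1\Big)^2\le\prod_a\big(1+O(z_{ia}^2)\big)-1=O(1/\sigma^2).$$
Let $H_c$ be the diagonal matrix of row sums of $\bar K_c$. Then $\bar K_c\preceq H_c$ and $\operatorname{tr}H_c=O(k)$. Rescale $k$ and $\eta$ by constants, and apply Lemma 3.

**A classical protocol.** Now $\Pi_c$ is a coordinate projection. The entries of $K_c'$ thus lie in $[0,s]$ and sum to at most $k$. Run the classical case of Lemma 4 on the two diagonal matrices that list all the entries of $K_c'$ and of $A$. The mean is again $a_c$.

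The entries of $A$ have absolute value at most 1. Moreover $\tau(A^2)\le2$, by (4) and $|a_c|\le1$. Hence the second moment is $O(1)$. The gap in (4) is $\Omega(\eta)$, so $O(\eta^{-2})$ repetitions suffice. Capping the message length as before gives $R=O(T/\eta^2)=O(\Gamma^3)$. □

### 4.3 Comparison between encoded and standard projections

**Corollary 1.** *Let $n$ be a multiple of 4 and let $D\ge n^5\sigma^2$. There is a family for which Algorithms 1 and 2 have price $O(\log n)$, while every sign-symmetric noisy projection has price $\Omega(n^{1/6})$.*

*Proof.* The categories are $c\in\{\pm1\}^n$, with $\rho_c=cc^T/n$. A weighting is specified by $n/4$ disjoint pairs $(a,b)$ and signs $z_{ab}$:
$$w_c=\frac12+\frac1n\sum_{(a,b)}z_{ab}c_ac_b .$$
It is represented by $A=\frac12I+\frac12\sum z_{ab}(e_ae_b^T+e_be_a^T)$. This matrix has norm 1, so $v(A)\le2$, and Theorem 1 gives the upper bound.

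Distinguishing $w_c=3/4$ from $w_c=1/4$ is the $\frac14$-Partial Matching problem. Its classical one-way complexity, even with public coins, is $\Omega(\sqrt n)$ [8, Theorem 2]. Apply Theorem 4. □

### 4.4 Nonlinear sketches

Let $\mathcal W_m$ have categories $\{\pm1\}^m$, where weighting $l$ selects the categories with $c_l=1$. These are $m$ subsets with no relation among them.

**Theorem 5.** *Every $\sigma$-private sketch for $\mathcal W_m$, additive or not, has price $\Gamma=\Omega(\min\{k,\;m/\log D\})$.*

The new difficulty is that the matrix $J$ now depends on the user. We control this dependence through its Fourier expansion.

*Proof.* By discarding weightings, assume $m\le D^2$. Let $\omega_{li}=c(i)_l$, $W_l=\operatorname{diag}(\omega_{l1},\dots,\omega_{ld})$ and $\lambda=D/(4d)\le1/8$. A copy of a bit *with correlation* $u$ is obtained by flipping it with probability $(1-u)/2$.

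Fix $l$ and $|t|\le1/2$. Draw $x'$ uniformly, and let $y'$ be a copy with correlation $e^{-\lambda(1+t\omega_{li})}$ in coordinate $i$. The users $x,y$ are copies of $x',y'$ with correlation $e^{-\lambda}$. All flips are independent.

The weighted distance has mean $\psi(t)=\frac d4(1-e^{-\lambda(3+t)})$, so $\psi'\ge D/32$. Both the weighted and the unweighted distance have mean and variance at most $D/2$. As in Lemma 2, $\mathrm E_t(\phi-\psi(t))^2\le6\Gamma\sigma^2D$.

Given the seed, let $f_a(x')$ be the density of $M(x)$ at $a$, conditional on $x'$. Put
$$\ell_i(x',a)=f_a(x'\oplus e_i)/f_a(x')-1,\qquad J(x')=\mathrm E[\ell\ell^T\mid x'].$$
Then
$$J_{ii}(x')\le2/\sigma^2,\qquad\|J(x')\|\le3/\lambda.\tag{6}$$
The first bound follows from joint convexity of $\chi^2$. For the second, $\ell_i$ is the conditional expectation, given $(x',a)$, of $\Pr[x_i\mid1-x'_i]/\Pr[x_i\mid x_i']-1$. Given $x'$, these variables are independent and centered, with variance at most $2/(1-e^{-\lambda})\le3/\lambda$.

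The joint density of the two sketches is $\sum_{S\subseteq[d]}\hat f_a(S)\hat f_b(S)e^{-\lambda|S|-t\lambda\omega_l(S)}$, where $\omega_l(S)=\sum_{i\in S}\omega_{li}$. Differentiating gives $\frac d{dt}\mathrm E_t\phi=\mathrm E_t[\phi\zeta_t]$, with the centered variable
$$\zeta_t=-\frac\lambda4\sum_i\omega_{li}\,\ell_i(x',a)\,\ell_i(y',b).$$
Given the seed, $\mathrm E\zeta_t^2=\lambda^2\Psi_l(t)/16$, where
$$\Psi_l(t)=\mathrm E\operatorname{tr}\big(W_lJ(x')W_lJ(y')\big)=\sum_Se^{-\lambda|S|-t\lambda\omega_l(S)}\operatorname{tr}\big[(W_l\hat J(S))^2\big].$$
Since $\Psi_l\ge0$ and $2(\cosh u-1)\le u^2e^{|u|}$,
$$\Psi_l(t)\le\Psi_l(t)+\Psi_l(-t)\le2\Psi_l(0)+\sum_Se^{-\lambda|S|/2}\lambda^2\omega_l(S)^2\|\hat J(S)\|_F^2.\tag{7}$$

We sum (7) over $l$, using Lemma 6 (see Appendix) with $N=mD^2$ for each term.

At $t=0$, the vectors $x',y'$ are conditionally independent copies of a uniform midpoint $z$. Thus $\Psi_l(0)=\mathrm E\operatorname{tr}[(W_l\bar J(z))^2]$, where $\bar J(z)=\mathrm E[J(x')\mid z]$ also satisfies (6). Lemma 6 applied to $\sigma^2\bar J(z)/2$ gives $\lambda^2\sum_l\Psi_l(0)=O(k\log D)$.

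Lemma 6 applied to $\mathbf 1_S\mathbf 1_S^T$ gives $\lambda^2\sum_l\omega_l(S)^2\le4(\lambda|S|)^2\ln N+1$. After multiplication by $e^{-\lambda|S|/2}$, this is $O(\log D)$. By Parseval's identity and (6), $\lambda^2\sum_S\|\hat J(S)\|_F^2=O(k)$.

Altogether $\lambda^2\sum_l\Psi_l(t)=O(k\log D)$ for every seed and every $t$. By Lemma 5, each $l$ contributes $\Omega(k/\Gamma)$ on average. Hence $m/\Gamma=O(\log D)$. □

## 5 Discussion

We spell out what the results offer to a data collector, and where they stop.

### 5.1 Applications

The optimality claims below refer to additive sketches, under the assumption of §4.

**Time windows:** Let the categories be $r$ time periods, and take $\rho_c=e_ce_c^T$. For $D\ge r^5\sigma^2$, one release supports every window and every decay schedule at price $O(\log r)$. Binary search gives $L\ge\lfloor\log_2r\rfloor$, so this is optimal even for prefixes.

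**Topic subspaces:** Suppose that each attribute has a public unit embedding $u_i\in\mathbb R^n$, and take $\rho_i=u_iu_i^T$. After publication, a third party may choose any $0\preceq A\preceq I$, such as the projection onto a subspace, and use the weights $u_i^TAu_i$. For $D\ge n^5\sigma^2$, the price is $O(\log n)$. This is optimal in the worst case, since time windows are a special case. By Corollary 1, sign-symmetric matrices cannot achieve it in general.

**Unrelated subsets:** The family $\mathcal W_m$ has $L\ge m$. Splitting the budget among $m$ projections gives price $O(m)$, and answering zero gives price $k$. So the optimal price is $\Theta(\min\{k,m\})$ for all $k\ge1$. For this family, the remedy considered in [10] is optimal.

### 5.2 Limitations

For general 0/1 families we determine the price only up to a square. The threshold $k_0$ in Theorem 2 depends on the amount of entanglement used and may be very large. For real weights, the lower bounds always apply, but the upper bound requires an encoding that represents the weights exactly.

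The lower bounds concern per-user sketches with many attributes per category. Some such assumption is needed, because randomized response serves all weightings with error $O(\sigma^4d)$. They do not address a curator who processes users jointly. As in [10], privacy protects individual attributes, not whole profiles.

## 6 Related Work

The closest work is that of Kenthapadi et al. [10], from which we take the mechanism and the problem of unequal weights. Lemma 1 is a matrix version of their variance formula. Stausholm [19] extends their analysis to sparse and fast transforms and to Laplace noise. Pagh and Stausholm [16] privately sketch weighted symmetric differences, with the weights fixed before sketching. McGregor et al. [13] prove two-party lower bounds for a single Hamming distance. To our knowledge, no earlier work characterizes the cost of serving a family of weightings.

Without privacy, Moretti, Pellizzoni and Silvestri [14] study dimensionality reduction with weights revealed later, and Braverman, Krauthgamer and Yang [4] study norms on subsets of coordinates. Their resource is space. We allow sketches of any size, and the obstruction comes from privacy alone.

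Feldman and Xiao [7] relate pure private learning to classical one-way communication and to the Littlestone dimension. Edmonds, Nikolov and Ullman [6] characterize locally private linear queries by factorization norms. Cai, Chakraborty and Vuursteen [5] show that private adaptation to unknown smoothness has a logarithmic cost, which is similar in spirit to our use of several resolutions. Alabi and Khabiboulline [1] use actual quantum communication for private Hamming distance. Our sketches and decoders are classical.

Several proof ingredients are borrowed. Geometric sequences of resolutions appear in Kushilevitz, Ostrovsky and Rabani [11] and are suggested in [10]. The telescoping in Theorem 2 is the multilevel Monte Carlo idea [9]. The two representations of $\ell_i$ in Lemma 2 follow the standard proof of Stam's inequality [18]. Lemma 4 combines remote state preparation [2] with hashing of a sampled index, as in Braverman and Rao [3]. Lemma 6 adapts Nayak's entropy argument for quantum random access codes [15].

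## 7 Conclusion and Future Work

One private projection can serve a very large family of weightings, provided that an attribute can be described to that family by a short quantum message. For additive sketches such a message is also necessary, and the usual random matrices can exploit only classical messages.

Two questions remain. Can $\sqrt Q$ in Theorem 3 be replaced by $Q$? And does that theorem extend to all private sketches, which would in particular remove the logarithm from Theorem 5?

## A Appendix

**Lemma 5** (Cramér-Rao bound). *Suppose that, for $|t|\le1/2$, we have $\mathrm E_t(\phi-\psi(t))^2\le6\Gamma\sigma^2D$ and $\frac d{dt}\mathrm E_t\phi=\mathrm E_t[\phi\zeta_t]$ with $\mathrm E_t\zeta_t=0$. If $\psi(\frac12)-\psi(-\frac12)\ge D/32$ and $\Gamma\le c_0k$, then $\mathcal I=\int_{-1/2}^{1/2}\mathrm E_t\zeta_t^2\,dt=\Omega(k/\Gamma)$.*

*Proof.* Let $u=\sqrt{6\Gamma\sigma^2D}$. Then $|\mathrm E_t\phi-\psi(t)|\le u$, and
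$$\Big|\frac d{dt}\mathrm E_t\phi\Big|=\big|\mathrm E_t[(\phi-\psi(t))\zeta_t]\big|\le u\,(\mathrm E_t\zeta_t^2)^{1/2}.$$
Integrating gives $D/32\le u(2+\sqrt{\mathcal I})$. Since $D/u=\sqrt{k/(6\Gamma)}$, the claim follows for small $c_0$. □

**Lemma 6.** *Let $W_1,\dots,W_m$ be as in §4.4. If $G\succeq0$ is a $d\times d$ matrix with diagonal entries at most 1, and $N\ge2$, then*
$$\sum_l\operatorname{tr}[(W_lG)^2]\le4\|G\|\operatorname{tr}(G)\ln N+2md^2/N.$$

*Proof.* Write $G=G'+G''$, where $G'$ keeps the eigenvalues that are at least $d/N$. Replacing $G$ by $G'$ lowers each summand by $\operatorname{tr}(W_lG''W_l(G+G'))\le2d^2/N$. If $G'=0$, we are done.

Otherwise let $u_i$ be vectors with Gram matrix $G'$, in dimension $\operatorname{rank}G'$. Let $F(c)$ be the average of $u_iu_i^T$ over category $c$. For uniform $c$, put $K=\mathrm EF(c)$ and $B_l=\mathrm E[c_lF(c)]$. Then $\operatorname{tr}[(W_lG')^2]=d^2\|B_l\|_F^2$. The eigenvalues of $K$ lie in $[1/N,\|G\|/d]$, and $\operatorname{tr}K\le\operatorname{tr}(G)/d$.

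Let $h(X)=\operatorname{tr}(X\ln X)$. The function $x\ln x-x^2/(4\|K\|)$ is convex on $[0,2\|K\|]$, and the trace of a convex function is convex. Since $0\preceq K\pm B_l\preceq2K$,
$$\delta_l:=\tfrac12h(K+B_l)+\tfrac12h(K-B_l)-h(K)\ge\frac{\|B_l\|_F^2}{4\|K\|}.$$

Consider the state $2^{-m}\bigoplus_cF(c)/\operatorname{tr}K$, with classical registers $C_1,\dots,C_m$ and a quantum register $Z$. Direct calculation gives $\delta_l=\operatorname{tr}K\cdot(\ln2-H(C_l\mid Z))$, where $H$ is von Neumann entropy. Strong subadditivity [12] implies $H(C_1\cdots C_m\mid Z)\le\sum_lH(C_l\mid Z)$. Therefore
$$\sum_l\delta_l\le\mathrm E\,h(F(c))-h(K)\le\operatorname{tr}K\cdot\ln N,$$
where the last step uses $F(c)\preceq I$. Combining the two displays proves the lemma. □
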